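# Stopping without Regret in Repeated Matrix Games with Variable Stage Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated games in which stage durations depend on both players' actions, and a player facing an arbitrary opponent is paid by average reward per unit time. Mannor and Shimkin (2008) showed that the opponent may be able to force a fixed positive regret infinitely often. We ask whether the opponent can make this regret permanent, and show that he cannot. In every game, a simple aspiration strategy makes the regret arbitrarily small infinitely often, at stages that the player can recognize.

An integral test gives the exact rate. For a regular sequence $(\epsilon_n)$, regret at most $\epsilon_n$ can be secured infinitely often in every game if and only if $\sum_n\epsilon_n/n=\infty$. Necessity holds already in a $2\times4$ game whose durations differ arbitrarily little.

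We also solve the associated stopping problem. Suppose that reward rates lie in $[0,1]$ and the player may stop between times $t$ and $e^Lt$. As $t\to\infty$, the least regret that can be guaranteed in all games is exactly $1/(e+L)$. Our strategies observe only the player's own rewards and durations.

JEL Classification: C73; C44.

Keywords: regret minimization, variable duration games, best-response envelope, excludability, aspiration levels, stopping rules.

## 1 Introduction

Suppose that a player is engaged in a long sequence of encounters with an opponent about whom nothing is assumed. At some point she leaves, and compares her performance with that of the best fixed action in hindsight. Does it matter who chooses the moment of departure?

In a repeated matrix game it does not. Hannan (1957) showed that the player can make her average regret asymptotically non-positive, so all sufficiently late moments are good ones.

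Mannor and Shimkin (2008) studied games in which each stage takes an amount of time that depends on the actions, and performance is measured per unit time. A contractor who chooses between short and long jobs, for example, cares about income per month and not income per job. They showed that no-regret strategies need not exist in this model. They then exhibited two lower targets that can be attained, the convex best-response envelope and the calibration envelope.

Later work has also proceeded by relaxing the target. Bernstein and Shimkin (2015) attain a relaxed envelope for reward-to-cost ratios without calibrated forecasts. Mannor et al. (2009) and Mannor et al. (2014) develop relaxations for constrained and multi-objective problems. Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) improves the guarantee when the opponent's play happens to be restricted. These results concern what can be secured at all late stages. They do not say whether the original regret, against an unrestricted opponent, ever has to be small.

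That is our question, and to our knowledge it has not been considered before. The counterexample of Mannor and Shimkin produces regret along a subsequence of stages. If such regret could be sustained, the player would never have a good moment to leave. Against calibrated play it can indeed be sustained. Nevertheless, we prove the following.

1. In every game the player can prevent permanent regret (Theorem 4.1). The same strategy satisfies the three desiderata for adaptive play listed by Mannor and Shimkin (Proposition 4.3).

2. The regret that can be sustained is described by an integral test (Theorems 4.1 and 5.1). For example, the player can always bring the regret below $1/(\ln n\,\ln\ln n)$ infinitely often. In a fixed $2\times4$ game, the opponent can keep it above $1/(\ln n\,(\ln\ln n)^2)$ from some stage on.

3. If the player must stop between times $t$ and $e^Lt$, the asymptotic minimax regret over all games with rates in $[0,1]$ equals $1/(e+L)$ (Theorem 6.1). Thus, for $\epsilon\le1/e$, guaranteeing regret $\epsilon$ requires a window whose endpoints have ratio $\exp(1/\epsilon-e)$, and this ratio suffices.

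Several ingredients are familiar. Replacing a ratio by a difference $r-\theta\tau$ is the device of Dinkelbach (1967). Feeding a changing linear payoff to a no-regret procedure is standard in approachability (Abernethy et al., 2011). Slowly adjusted aspirations appear, for other purposes, in Karandikar et al. (1998). The threshold of Section 6 resembles those used in one-way trading and online knapsack problems (El-Yaniv et al., 2001; Zhou et al., 2008), and the constant $1/e$ at $L=0$ also arises in minimax-regret pricing (Bergemann and Schlag, 2008). Finally, freedom of timing overcomes an impossibility in selective prediction (Drucker, 2013; Qiao and Valiant, 2019), where inverse-logarithmic rates also occur. There the learner chooses a future window to predict. Here she is judged on her entire past, which her own actions determine.

Section 2 presents the model. Section 3 defines permanent regret and shows that calibrated play is subject to it. Section 4 analyzes the aspiration strategy, and Section 5 proves the converse half of the integral test. Section 6 solves the stopping problem, and Section 7 concludes.

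## 2 Model Formulation

Players P1 and P2 have finite action sets $I$ and $J$, with mixed action sets $X$ and $Y$. A game $\Gamma=(r,\tau)$ assigns a reward $r(i,j)$ and a positive duration $\tau(i,j)$ to each action pair. Both functions are extended bilinearly to $X\times Y$. We assume throughout that, for some $\kappa\ge1$,

$$1\le\tau(i,j)\le\kappa,\qquad 0\le r(i,j)\le\tau(i,j). \tag{2.1}$$

This is only a normalization. If the ratios $r(i,j)/\tau(i,j)$ lie in $[a,b]$, replace $r$ by $(r-a\tau)/(b-a)$ and multiply both functions by a common constant. The regret defined below is then divided by $b-a$.

At stage $k$ the players choose $i_k$ and $j_k$, independently given the history of past actions. Write $r_k=r(i_k,j_k)$ and $\tau_k=\tau(i_k,j_k)$, and let

$$R_n=\sum_{k=1}^n r_k,\quad T_n=\sum_{k=1}^n\tau_k,\quad R_n(i)=\sum_{k=1}^n r(i,j_k),\quad T_n(i)=\sum_{k=1}^n\tau(i,j_k).$$

P1's *reward-rate* is $\rho_n=R_n/T_n\in[0,1]$, with $\rho_0=0$. By (2.1),

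$$|\rho_n-\rho_m|\le\kappa(n-m)/n,\qquad 0\le m<n. \tag{2.2}$$

Let $\rho(x,y)=r(x,y)/\tau(x,y)$. The *best-response envelope* is $\rho^*(y)=\max_i\rho(i,y)$. With $\hat y_n$ the empirical distribution of $j_1,\dots,j_n$, the *regret* at stage $n$ is

$$D_n=\rho^*(\hat y_n)-\rho_n=\max_i\frac{R_n(i)}{T_n(i)}-\frac{R_n}{T_n}.$$

Let $v=\max_x\min_y\rho(x,y)$, and let $x^*$ be a maximizer. Then $r(x^*,j)\ge v\tau(x^*,j)$ for every $j$, and $\rho^*\ge v$ on $Y$.

Both of our strategies apply an ordinary no-regret procedure to auxiliary payoffs. We need the following standard guarantee, which is derived from the bandit algorithm of Auer et al. (2002) in the Appendix.

**Lemma 2.1 (Base procedure)** *Let $g_k:I\times J\to[-B,B]$ be determined by the history before stage $k$, and set*

$$E_n=\max_{0\le l\le m\le n}\ \max_{x\in X}\ \sum_{k=l+1}^m\big(g_k(x,j_k)-g_k(i_k,j_k)\big).$$

*P1 has a procedure that observes only the values $g_k(i_k,j_k)$ and ensures, against every strategy of P2, that $E_n=O(n^{3/4}\sqrt{\ln n})$ both almost surely and in expectation. The constant in the bound on the expectation depends only on $B$ and $|I|$.*

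## 3 Permanent Regret and Calibrated Play

A no-regret strategy guarantees $\limsup_nD_n\le0$ almost surely. Mannor and Shimkin (2008, Proposition 3.3) show that this can be impossible. We are concerned with a stronger kind of failure.

**Definition 3.1 (Permanent regret)** *Regret is* permanent *along a play if $\liminf_nD_n>0$.*

We first examine calibrated play, which attains the higher of the two envelopes of Mannor and Shimkin. Forecasts $q_k\in Y$ are *calibrated* (Foster and Vohra, 1997) if, for each Borel set $Q\subset Y$,

$$\frac1n\sum_{k=1}^n1\{q_k\in Q\}(e_{j_k}-q_k)\to0\quad\text{(a.s.)},$$

where $e_j$ is the unit vector of $j$. In calibrated play, $i_k$ maximizes $\rho(i,q_k)$.

**Example 3.1 (Simpson's paradox)** Let P1 choose the row in the following matrix of pairs $(r,\tau)$:

$$\begin{pmatrix}(1,1)&(2,8)\\(6,8)&(0,1)\end{pmatrix}.$$

Row 1 has the strictly higher rate in each column. However, writing $y$ for the probability of column 1, we have for all $y\in[1/3,2/3]$

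$$\rho(1,y)=\frac{2-y}{8-7y}\le\frac25,\qquad \rho(2,y)=\frac{6y}{1+7y}\ge\frac35.$$

**Proposition 3.1** *In Example 3.1 there is a fixed action sequence of P2 against which every calibrated strategy has $\liminf_nD_n\ge1/5$ (a.s.).*

**Proof:** Let P2 use one column throughout each block $2^m<k\le2^{m+1}$, changing columns between blocks. All limit points of $\hat y_n(1)$ lie in $[1/3,2/3]$.

Choose $\delta>0$ so that row 1 is the only best response outside $Q=\{q:\delta\le q(1)\le1-\delta\}$. Within a block, the nonzero terms $1\{q_k\in Q\}(1\{j_k=1\}-q_k(1))$ have a common sign and absolute value at least $\delta$. By calibration, their sum over block $m$ is $o(2^m)$. Hence row 2 is played only $o(n)$ times in the first $n$ stages, and $\rho_n-\rho(1,\hat y_n)\to0$. □

## 4 The Aspiration Strategy

In this section we show that permanent regret can always be avoided, at an explicit rate. We then verify that the same strategy has the usual long-run properties of adaptive play.

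### 4.1 Recurrence of Small Regret

Call a positive sequence $(\epsilon_n)$ *regular* if it is non-increasing, tends to zero, and $n^{1/5}\epsilon_n$ is non-decreasing. The last condition excludes abrupt drops and keeps $\epsilon_n$ above the error of the base procedure. The logarithmic sequences in the Introduction are regular after finitely many terms are changed.

**Definition 4.1 (Aspiration strategy)** *Given a regular sequence $(\epsilon_n)$, let $s_n=\epsilon_n/(2\kappa)$ and*

$$\theta_0=0,\qquad\theta_n=\min\{\theta_{n-1}+s_n/n,\ \rho_n\}. \tag{4.1}$$

*P1 runs the base procedure with payoffs $g_k=r-\theta_{k-1}\tau$.*

Thus P1 charges herself $\theta$ per unit of time. This aspiration level rises slowly, and is never allowed to exceed the rate she has actually earned.

**Theorem 4.1** *Let $(\epsilon_n)$ be regular with $\sum_n\epsilon_n/n=\infty$. In every game and against every strategy of P2, the aspiration strategy gives*

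$$D_n\le\epsilon_n\quad\text{for infinitely many }n\quad\text{(a.s.)}.$$

*In particular, regret is almost surely not permanent.*

**Proof:** For any number $u$ we have $r-u\tau=g_k+(\theta_{k-1}-u)\tau$. Two durations differ by at most $\kappa-1$. Therefore, for all $x\in X$ and $0\le m\le n$,

$$\sum_{k=m+1}^n\big(r(x,j_k)-u\tau(x,j_k)\big)\le\sum_{k=m+1}^n(r_k-u\tau_k)+E_n+(\kappa-1)\sum_{k=m}^{n-1}|\theta_k-u|. \tag{4.2}$$

Take $m=0$, $u=\rho_n$, and let $x$ be a best pure action $i$ against $\hat y_n$. The first sum on the right vanishes, and the left side equals $T_n(i)D_n$. Since $T_n(i)\ge n$,

$$D_n\le\frac{E_n}n+\frac{\kappa-1}n\sum_{k=0}^{n-1}|\theta_k-\rho_n|. \tag{4.3}$$

It remains to find stages at which the last sum is small. Put $a_n=\sum_{k=1}^ns_k/k$, so that $a_n\to\infty$. Call stage $n$ a *contact* if $\theta_n=\rho_n$, and a *record* if $\theta_n+a_n\ge\theta_k+a_k$ for all $k\le n$. Call $n$ *certified* if $n$ is a contact and $n-1$ is a record.

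There are infinitely many contacts, since otherwise (4.1) would drive $\theta_n$ above 1. There are infinitely many records, since $\theta_n+a_n\to\infty$. The sequence $\theta_n+a_n$ increases at every stage that is not a contact, so the first contact after any record is certified. Hence there are infinitely many certified stages on every play.

Let $n$ be certified and $k<n$. The record property gives $\theta_k-\theta_{n-1}\le a_{n-1}-a_k$, and (4.1) gives $\theta_{n-1}-\theta_k\le a_{n-1}-a_k$. By (2.2) and the contact property,

$$\theta_{n-1}-\kappa/n\le\rho_{n-1}-\kappa/n\le\rho_n\le\theta_{n-1}+s_n/n.$$

Thus $|\theta_k-\rho_n|\le a_n-a_k+\kappa/n$. Summing over $k$ and using regularity,

$$\sum_{k=0}^{n-1}|\theta_k-\rho_n|\le\kappa+\sum_{l=1}^ns_l\le\kappa+s_n\sum_{l=1}^n(n/l)^{1/5}\le\kappa+\tfrac54ns_n.$$

By (4.3), every certified stage satisfies

$$D_n\le\tfrac58\epsilon_n+(E_n+\kappa^2)/n.$$

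Since $\epsilon_n\ge\epsilon_1n^{-1/5}$, the last term is almost surely $o(\epsilon_n)$ by Lemma 2.1. □

**Remark:** P1 can tell whether a stage is certified from her own rewards and durations. She needs to know $\kappa$, but neither the matrices $r,\tau$ nor the actions of P2.

### 4.2 Desiderata for Adaptive Play

Mannor and Shimkin (2008, Section 4) ask that a strategy secure $v$, exceed $v$ when $\hat y_n$ is not a worst-case distribution, and earn the best-response rate against stationary opponents. In this subsection we assume the hypotheses of Theorem 4.1 and fix a play on which $E_n=o(n)$.

**Lemma 4.2** *Suppose that $x\in X$ and $u\in[0,1]$ satisfy*

$$\min_{0\le m\le n}\sum_{k=m+1}^n\big(r(x,j_k)-u\tau(x,j_k)\big)\ge-o(n).$$

*Then $\liminf_n\rho_n\ge\liminf_n\theta_n\ge u$.*

**Proof:** Let $W_k=R_k-\theta_kT_k$. This quantity is nonnegative, vanishes at contacts, and satisfies

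$$W_k-W_{k-1}=g_k(i_k,j_k)-T_k(\theta_k-\theta_{k-1})\ge g_k(i_k,j_k)-\kappa s_k.$$

Fix $\gamma\in(0,1)$, and suppose that $n$ is a contact with $\theta_n<u-2\gamma$. Let $m<n$ be the last index with $\theta_m\ge u-\gamma$, or let $m=0$ if there is none. In the first case $\rho_m-\rho_n\ge\gamma$. By (2.2), we have $n-m\ge\gamma n/\kappa$ in either case.

Since $\theta_{k-1}<u-\gamma$ for $m+2\le k\le n$,

$$0\ge W_n-W_m\ge\sum_{k=m+1}^ng_k(x,j_k)-E_n-\kappa\sum_{k=1}^ns_k\ge\gamma(n-m-1)-\kappa-o(n).$$

This is impossible for large $n$. Hence $\theta_n\ge u-2\gamma$ at all late contacts. There are infinitely many contacts and $\theta$ increases between them, so the same bound holds at all late stages. □

**Proposition 4.3** *Against any strategy of P2, the aspiration strategy almost surely has the following properties.*

*(i) Safety: $\liminf_n\rho_n\ge v$.*

*(ii) Adaptivity:*

$$\liminf_n\left[\rho_n-v-\left(\frac{\rho^*(\hat y_n)-v}{2\kappa}\right)^{\kappa}\right]\ge0.$$

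*(iii) If either $\rho_n$ or $\hat y_n$ converges, then $\limsup_nD_n\le0$. This applies in particular when P2 is stationary.*

**Proof:** (i) Apply Lemma 4.2 with $x=x^*$ and $u=v$.

(ii) Let $S_k=R_k-vT_k$, so that $(\theta_k-v)^+\le S_k^+/k$. Since $\liminf\theta_k\ge v$, the quantity $\xi_n=E_n+(\kappa-1)\sum_{k<n}(v-\theta_k)^+$ is $o(n)$. For fixed $n$ and $1\le m\le n$, define

$$U_m=S_n^++\xi_n+(\kappa-1)\sum_{k=m}^{n-1}S_k^+/k.$$

By (4.2) with $u=v$,

$$S_m+\sum_{k=m+1}^n\big(r(x,j_k)-v\tau(x,j_k)\big)\le U_m\qquad\text{for all }x\in X. \tag{4.4}$$

Taking $x=x^*$ gives $S_m^+\le U_m$. Hence $U_{m+1}\ge(1-(\kappa-1)/m)\,U_m$ for $m<n$.

It suffices to consider a subsequence on which $\rho^*(\hat y_n)-v$ has a limit $d$, and by (i) we may assume $d>0$. Let $\alpha=d/(2\kappa)$ and $m=\lceil\alpha n\rceil$. Apply (4.4) to a best response to $\hat y_n$. Its sum over all $n$ stages is at least $dn-o(n)$, and the first $m$ terms contribute at most $\kappa m$. Also $S_m\ge-o(n)$ by (i). Thus $U_m\ge dn/2-o(n)$, and

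$$S_n^++\xi_n=U_n\ge U_m\prod_{k=m}^{n-1}\Big(1-\frac{\kappa-1}k\Big)\ge\frac d2\,\alpha^{\kappa-1}n-o(n).$$

Dividing by $T_n\le\kappa n$ gives $\rho_n-v\ge\alpha^\kappa-o(1)$.

(iii) The level $\theta_n$ lies between $\rho_n$ and the reward-rate at the latest contact. If $\rho_n$ converges, then $\theta_n$ has the same limit, and (4.3) applies. If $\hat y_n\to y$, apply Lemma 4.2 with $x$ a best response to $y$ and $u=\rho^*(y)$. Its hypothesis holds because the partial sums $n\,(r(x,\hat y_n)-u\tau(x,\hat y_n))$ are $o(n)$. □

## 5 The Converse: Sustaining Regret

We now show that the divergence condition in Theorem 4.1 is necessary, however little the durations vary.

**Example 5.1 (The game $\Gamma_\kappa$)** For $\kappa>1$, consider

$$\begin{pmatrix}(0,\kappa)&(\kappa,\kappa)&(0,1)&(1,1)\\(0,1)&(1,1)&(0,\kappa)&(\kappa,\kappa)\end{pmatrix}.$$

P2 decides which row is slow, and whether the stage pays at rate 0 or at rate 1.

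**Theorem 5.1** *Let $\kappa>1$, and let $(\epsilon_n)$ be regular with $\sum_n\epsilon_n/n<\infty$. In $\Gamma_\kappa$, P2 has a strategy such that, for every strategy of P1,*

$$D_n>\epsilon_n\quad\text{for all sufficiently large }n\quad\text{(a.s.)}.$$

We first remove the noise from P2's randomization. Let $y_k$ be P2's mixed action at stage $k$. Define $\bar R_n,\bar T_n,\bar R_n(i),\bar T_n(i)$ and $\bar D_n$ as in Section 2, with $y_k$ in place of $j_k$. P2 can compute these quantities from the history. Suppressing the stage index, put

$$\lambda=\bar R/\bar T,\qquad G(i)=\bar T-\bar T(i),\qquad A(i)=\bar R(i)-\lambda\bar T(i)=\bar R(i)-\bar R+\lambda G(i).$$

Then $\bar D=\max_iA(i)/\bar T(i)$.

P2 will always draw the slow row and the rate independently. If rate 1 has probability $\omega$, then $r(i,y)=\omega\tau(i,y)$ for both rows. He uses two kinds of stages.

- In a *neutral* stage, $\omega$ equals the current $\lambda$. This leaves $\lambda$, $A(1)$ and $A(2)$ unchanged. By biasing the choice of the slow row, P2 can change $G(1)-G(2)$ by any amount in $[-(\kappa-1),\kappa-1]$.

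- In a *shifting* stage, each row is slow with probability $1/2$. The rows then have the same expected reward and duration, so $G(i)$ and $\bar R(i)-\bar R$ are unchanged. Hence $A(i)$ changes by $G(i)$ times the change in $\lambda$.

Neutral stages create a difference in accumulated durations, and shifting stages convert it into regret. The difficulty is to keep $\lambda$ inside $[0,1]$, and to pass the lead from one row to the other without letting the regret vanish.

**Lemma 5.2** *Let $N_m=4^mN_0$, where $N_0$ is a positive integer, and let $\eta_1,\eta_2,\ldots\ge0$ have sum at most $1/4$. P2 has a strategy in $\Gamma_\kappa$ under which, on every play,*

$$\bar D_n\ge\frac{1-1/\kappa}{320}\,\eta_m\qquad\text{for all }m\ge1\text{ and }N_m\le n\le N_{m+1}.$$

**Proof:** Put $c=1/20$, $\eta_0=0$, $\Delta_m=(\kappa-1)N_m$ and $b_m=\sum_{l>m}\eta_l\in[0,1/4]$. At each stage $N_m$ we label the rows as a leader $i^+$ and a trailer $i^-$. With $S=A(i^+)-A(i^-)$, we maintain

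$$0\le S\le c\Delta_m/3, \tag{5.1}$$

$$A(i^+)-b_mS\ge c\,\eta_m\Delta_m/4, \tag{5.2}$$

$$|\lambda-\tfrac12|+\frac S{\Delta_m}\le\frac{4c}3+\frac{5c}2\sum_{l\le m}\eta_l. \tag{5.3}$$

The right side of (5.3) is less than $2c$. In the first $N_0$ stages P2 plays uniformly. This gives $\lambda=1/2$ and $A(1)=A(2)=0$, so the three conditions hold for $m=0$.

Assume that they hold at $N_m$. We describe the next $3N_m$ stages. We will show that the conditions hold again at $N_{m+1}$, and that throughout these stages

$$\max_iA(i)\ge c\,\eta_m\Delta_m/4. \tag{5.4}$$

Let $\zeta=1$ if $\lambda\le1/2$, and $\zeta=-1$ otherwise. At stage $N_m$ we have $|G(1)-G(2)|\le\Delta_m$. So P2 can use $2N_m$ neutral stages to reach $G(i^+)-G(i^-)=\zeta\Delta_m$. During these stages (5.4) follows from (5.1) and (5.2). At their end, define the real number $p$, which depends on P1's actions, by

$$G(i^+)=\zeta p\Delta_m,\qquad G(i^-)=-\zeta(1-p)\Delta_m.$$

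P2 now uses $N_m$ shifting stages to change $\lambda$ by $\zeta h$, where $|h|\le c$ is specified below. To see that this is feasible, note that these stages add $d=N_m(1+\kappa)/2$ to $\bar T$. Its final value $\bar T'$ is therefore known in advance, and $\bar T'\le4\kappa N_m\le8d$. The constant choice $\omega=\lambda+\zeta h\bar T'/d$ moves $\lambda$ monotonically by the required amount, and $|\omega-\frac12|\le2c+8c=\frac12$.

The shift adds $ph\Delta_m$ to $A(i^+)$ and $-(1-p)h\Delta_m$ to $A(i^-)$. Below, unprimed values refer to the start of the shift and primed values to its end.

*Case 1: $p\ge b_m$.* Take $h=c$ and keep the labels. Since $p\ge0$, $A(i^+)$ does not decrease, so (5.4) persists. We have $S'=S+c\Delta_m\le c\Delta_{m+1}/3$, and

$$A'(i^+)-b_{m+1}S'=\big(A(i^+)-b_{m+1}S\big)+(p-b_{m+1})c\Delta_m\ge c\,\eta_{m+1}\Delta_m.$$

These are (5.1) and (5.2) for $m+1$. The new left side of (5.3) is

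$$\big||\lambda-\tfrac12|-c\big|+\tfrac14\big(S/\Delta_m+c\big).$$

If $|\lambda-\frac12|\le c$, this is at most $4c/3$. Otherwise it is at most the old left side.

*Case 2: $p<b_m$.* Take $h=-(S/\Delta_m+2c\eta_{m+1})$, so that $|h|\le c/3+c/2$. Part of the way through the shift, the two values of $A$ become equal. Their common value at that point is

$$H=A(i^+)-pS\ge A(i^+)-b_mS\ge c\,\eta_m\Delta_m/4.$$

Up to that point the value of $A$ for row $i^+$, being affine in $\lambda$, lies between its initial value and $H$. After that point the value for row $i^-$ increases from $H$, since $p<1$. Thus (5.4) holds throughout.

Make $i^-$ the new leader. The new gap is $S'=2c\eta_{m+1}\Delta_m$, which satisfies (5.1). Since $p$ and $b_{m+1}$ are at most $1/4$,

$$A'(i^-)-b_{m+1}S'=H+(1-p-b_{m+1})S'\ge S'/2=c\,\eta_{m+1}\Delta_m.$$

This is (5.2). The left side of (5.3) increases by at most $2c\eta_{m+1}+S'/\Delta_{m+1}=\frac52c\,\eta_{m+1}$, which completes the induction.

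The lemma follows on dividing (5.4) by $\bar T_n(i)\le4\kappa N_m$. □

**Proof of Theorem 5.1:** For $m\ge1$ take $\eta_m=640\,\epsilon_{N_m}/(1-1/\kappa)$. By Cauchy condensation, $\sum_m\epsilon_{4^m}<\infty$. Hence $\sum_m\eta_m\le1/4$ when $N_0$ is a large enough power of 4. Lemma 5.2 gives $\bar D_n\ge2\epsilon_n$ for all $n\ge N_1$.

Each of $R_n,T_n,R_n(i),T_n(i)$ differs from its barred version by a martingale with increments bounded by $\kappa$. All denominators are at least $n$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely

$$|D_n-\bar D_n|=O\big(\sqrt{(\ln n)/n}\big)=o(\epsilon_n).\qquad\square$$

## 6 Stopping within a Time Window

We next determine the value of a limited freedom to stop. Fix $t>0$ and $L\ge0$. Call stage $n$ *admissible* if

$$T_n\ge t\quad\text{and}\quad T_{n-1}<e^Lt.$$

Thus P1 must play for at least $t$ units of time, and may not start a new stage once the deadline $e^Lt$ is reached. Define

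$$V(\Gamma,L)=\limsup_{t\to\infty}\ \inf_{\sigma^1,\nu}\ \sup_{\sigma^2}\ \mathbb E(D_\nu),$$

where $\sigma^1,\sigma^2$ are the players' strategies and $\nu$ is a stopping time with admissible values. The case $L=0$ is that of a known horizon, as in weak approachability (Vieille, 1992).

**Theorem 6.1** *For every $L\ge0$,*

$$\sup_\Gamma V(\Gamma,L)=\frac1{e+L},$$

*where the supremum is over all finite games that satisfy (2.1) for some $\kappa$.*

The theorem follows from Propositions 6.2 and 6.3 below. Both use the same curve. Put $\epsilon=1/(e+L)$ and

$$f(z)=\begin{cases}\epsilon\,(e^z-1),&0\le z\le1,\\ \epsilon\,z\,(e-1+\ln z),&z\ge1.\end{cases}$$

This function is increasing, convex and continuously differentiable, and $f'$ is 1-Lipschitz. Moreover,

$$f'(z)=\epsilon+\frac{f(z)}{\max\{1,z\}},\qquad f'(e^L)=1. \tag{6.1}$$

One may think of $tf(T/t)$ as a target for the reward accumulated by time $T$. Inside the window, its marginal rate exceeds its average rate by exactly $\epsilon$.

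### 6.1 A Strategy and Stopping Rule for P1

Let $F=f^{-1}$, and redefine the aspiration level as

$$\theta_k=f'\big(F(R_k/t)\big)=1/F'(R_k/t).$$

This level is non-decreasing in $k$ and is at least $\epsilon$. P1 runs the base procedure with payoffs $g_k=\epsilon\,(r/\theta_{k-1}-\tau)$, which lie in $[-\kappa,\kappa]$. She stops at

$$\nu=\min\big\{n:\ T_n\ge t,\ \text{ and either } R_n\le tf(T_n/t)\text{ or }T_n\ge e^Lt\big\}.$$

In words, once the window opens she continues only while her reward is above the target.

**Proposition 6.2** *In every game, this strategy and stopping rule give*

$$\mathbb E(D_\nu)\le\epsilon+O\big(t^{-1/4}\sqrt{\ln t}\big),$$

*uniformly over the strategies of P2. The constant depends only on $\kappa$, $|I|$ and $L$.*

**Proof:** Suppose first that $R_\nu>tf(T_\nu/t)$. Then $T_\nu\ge e^Lt$, so $\rho_\nu>f(e^L)/e^L=1-\epsilon$ and $D_\nu<\epsilon$.

Otherwise, $z=F(R_\nu/t)$ satisfies $tz\le T_\nu$. Concavity of $F$ gives $r_k/\theta_k\le tF(R_k/t)-tF(R_{k-1}/t)$. Therefore

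$$\sum_{k=1}^\nu\frac{r_k}{\theta_{k-1}}\le tz+\kappa\sum_{k=1}^\nu\Big(\frac1{\theta_{k-1}}-\frac1{\theta_k}\Big)\le T_\nu+\frac\kappa\epsilon,$$

that is, $\sum_{k\le\nu}g_k(i_k,j_k)\le\kappa$. Rewards are nonnegative and $\theta_{k-1}\le\theta_\nu$, so for every $i$,

$$\frac{R_\nu(i)}{\theta_\nu}-T_\nu(i)\le\frac1\epsilon\sum_{k=1}^\nu g_k(i,j_k)\le\frac{\kappa+E_\nu}\epsilon.$$

We have $T_\nu(i)\ge\nu\ge t/\kappa$. If $\theta_\nu\le1$, it follows that

$$\rho^*(\hat y_\nu)\le\theta_\nu+\frac{\kappa(\kappa+E_\nu)}{\epsilon t}. \tag{6.2}$$

If $\theta_\nu>1$, then (6.2) holds trivially.

It remains to compare $\theta_\nu$ with $\rho_\nu$. Let $U=t\max\{1,z\}$. As P1 did not stop at $\nu-1$, either $T_{\nu-1}<t$ or $T_{\nu-1}<tF(R_{\nu-1}/t)\le tz$. In both cases $T_\nu\le U+\kappa$. By (6.1),

$$\theta_\nu=\epsilon+R_\nu/U=\epsilon+\rho_\nu T_\nu/U\le\epsilon+\rho_\nu+\kappa/t.$$

Combine this with (6.2). Since $E_n$ is non-decreasing and $\nu\le\lceil e^Lt\rceil$, Lemma 2.1 completes the proof. □

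### 6.2 A Matching Strategy for P2

The opponent will pay at the marginal rate of the target curve. If P1 takes long stages, she is outperformed by an action that was quick in the past and is slow at the latest rate. If she takes many short stages, a slow action accumulates a long record at the current rate, and P2 then stops paying.

**Proposition 6.3** *For every $\gamma>0$ there is a game in which, for all large $t$, P2 has a pure strategy that forces $D_n\ge\epsilon-\gamma$ at every admissible stage of every play.*

**Proof:** Take an integer $M$ with $\delta=e^L/M<1/2$. Let $z_m=m\delta$. Set $w_0=0$ and $w_m=f'(z_{m-1})\le1$ for $1\le m\le M$. Define

$$I=\{1,\dots,M\},\quad J=\{0,\dots,M\},\quad \tau(i,j)=\begin{cases}\kappa,&i=j,\\1,&i\ne j,\end{cases}\quad r(i,j)=w_j\tau(i,j).$$

Assume $t\ge2\kappa/\delta$, and put $K=\lceil t/\sqrt\kappa\rceil\le2t/\sqrt\kappa$. At stage $k$, P2 plays the column $m$ for which $z_{m-1}\le T_{k-1}/t<z_m$. Once some column $m\ge1$ has been played $K$ times, he switches to column 0 for good. His play after the deadline is immaterial.

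The rate at stage $k$ is at most $f'(T_{k-1}/t)$. By convexity, $R_k\le tf(T_k/t)$ up to the last admissible stage. If $j_k=m\ge1$, then $T_k/t\le z_{m-1}+2\delta$, and (6.1) gives

$$\frac{R_k}{\max\{t,T_k\}}\le f'(T_k/t)-\epsilon\le w_m+2\delta-\epsilon. \tag{6.3}$$

We also use a simple bound. If a row earns at rate $w\le1$ for at least $a$ time units, and its other stages take at most $b$ time units, then its overall rate is at least $w-b/a$.

Let $n$ be admissible. Suppose first that some column $m\ge1$ was played for the $K$-th time at a stage $k\le n$. Then $R_n=R_k$ and $T_n\ge\max\{t,T_k\}$, so $\rho_n\le w_m+2\delta-\epsilon$ by (6.3). Row $m$ has spent $\kappa K\ge\sqrt\kappa\,t$ time units at rate $w_m$. Its other stages take at most $n\le2e^Lt$ time units. Hence

$$D_n\ge\epsilon-2\delta-2e^L/\sqrt\kappa.$$

Suppose instead that no column has been played $K$ times, so that $n\le MK$. Let $m=j_n$. Since $T_n\ge t$ and $2\delta<1$, we have $m\ge2$. By (6.3), $\rho_n\le w_{m-1}+3\delta-\epsilon$.

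The stages with column $m-1$ took P1 at least $\delta t-\kappa\ge\delta t/2$ time units. They take at least as long for row $m-1$, which is the slow row in that column. The other stages take this row at most $MK$ time units. Hence

$$D_n\ge\epsilon-3\delta-\frac{4M}{\delta\sqrt\kappa}.$$

Choosing first $M$ and then $\kappa$ large proves the claim. □

The bound holds at all admissible stages simultaneously. The value $1/(e+L)$ would therefore be unchanged if P1 could choose her stopping stage in hindsight.

### 6.3 Games with Two Actions

The games of Proposition 6.3 have many actions and widely different durations. Neither feature is needed for the order $1/L$.

**Corollary 6.4** *For every $\kappa>1$ and $L\ge0$,*

$$\frac{1-1/\kappa}{1280\,(2+L+\ln\kappa)}\le V(\Gamma_\kappa,L)\le\frac1{e+L}.$$

**Proof:** The upper bound is Proposition 6.2. For the lower bound, let

$$N_0=\lfloor t/(4\kappa)\rfloor,\qquad M=\lceil\log_4(4\kappa e^L)\rceil\le2+L+\ln\kappa.$$

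For large $t$, every admissible stage lies in $[t/\kappa,\,2e^Lt]\subset[N_1,N_{M+1}]$. Apply Lemma 5.2 with $\eta_m=1/(4M)$ for $1\le m\le M$, and $\eta_m=0$ afterwards. By Doob's inequality for the martingales in the proof of Theorem 5.1, the expected maximum of $|D_n-\bar D_n|$ over this range is $O(t^{-1/2})$, uniformly over P1's strategies. □

## 7 Concluding Remarks

### 7.1 Relation to Excludability

Consider the vector payoff $(r(i,j),\tau(i,j),e_j)$, averaged over stages, and the closed set of averages at which the regret is non-positive. Blackwell (1956) proved that a closed convex set is either approachable by P1 or excludable by P2, and showed by example that this can fail without convexity. Theorem 4.1 implies that the no-regret set of a variable-duration game is never excludable. Hence every such game without a no-regret strategy provides a set that is neither approachable nor excludable.

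### 7.2 Conclusion

Variable durations can prevent a player from having small regret at all late stages, but they cannot prevent her from returning to small regret. The return may be slow. An arbitrarily small variation in durations can reduce Hannan's polynomial rate to a logarithmic one, even along the best subsequence.

Our results are exact for the class of all games, and the integral test is also exact for each $\Gamma_\kappa$. We have not determined $V(\Gamma,L)$ for an individual game, or classified the games in which it decays faster than $1/L$. We also do not know whether permanent regret can always be avoided while attaining the calibration envelope. Finally, the proof of Theorem 4.1 relies on the aspiration being a single number, which must eventually meet the reward-rate. Criteria with several denominators would require a different argument, and the answer for them may differ.

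## A Appendix

### A.1 Proof of Lemma 2.1

We use the following guarantee for the algorithm Exp3.P (Auer et al., 2002; see Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). The algorithm is given a horizon $b$ and a confidence parameter $\delta\in(0,1)$, and observes only the gain of the chosen action. Against any adaptively chosen gains in $[0,1]$, with probability at least $1-\delta$, its total gain falls short of that of the best fixed action by at most $C\sqrt{b|I|\ln(b|I|/\delta)}$. Here $C$ is an absolute constant.

Rescale the payoffs $g_k$ to $[0,1]$, and divide the stages into consecutive blocks of lengths $1,2,3,\dots$. In the block of length $b$, run a fresh copy of Exp3.P with $\delta=(b+1)^{-2}$. Let $Z_b$ be the positive part of its regret, in the original units. Then $Z_b\le2Bb$ always. Except with probability $(b+1)^{-2}$, we also have $Z_b\le C'\sqrt{b\ln(b+1)}$, where $C'$ depends only on $B$ and $|I|$.

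The first $n$ stages lie within the first $\beta=\lceil\sqrt{2n}\rceil$ blocks. Any interval of these stages consists of whole blocks and at most two fragments. The maximum over $x$ in the definition of $E_n$ is attained at a pure action, so

$$E_n\le\sum_{b=1}^{\beta}Z_b+4B\beta.$$

By the Borel–Cantelli lemma, almost surely only finitely many blocks are exceptional. Their contribution to the expectation is at most $\sum_{b\le\beta}2Bb/(b+1)^2=O(\ln n)$. The remaining terms sum to $O(\beta^{3/2}\sqrt{\ln\beta})=O(n^{3/4}\sqrt{\ln n})$, which gives both bounds. □
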